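# Load limits of DC microgrids with constant power load under distributed control with switching communication graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu et al. (2018) stabilize a single-bus DC microgrid with a constant power load (CPL) up to a load $P_{\sup}$ that grows linearly with the number $n$ of comparable sources. This study asks how much of that load survives when the communication graph switches. All sources use the same voltage-recovery weight. The graphs are undirected and always connected, with no restriction on link weights or dwell times. Every fixed graph is then small-signal stable below $P_{\sup}$, for all gains. Nevertheless, for each $0<\varepsilon\le 1/2$ we construct microgrids, with parameters within $\varepsilon$ of uniform, that periodic switching destabilizes at a load of $2^{-\Omega((n\varepsilon^4)^{1/3})}P_{\sup}$ when $n\varepsilon^4$ is large. Their worst-case load limit thus tends to zero as sources are added. Conversely, loads below $n^{-O(n)}P_{\sup}$ are safe throughout this class, and the worst-case fraction of $P_{\sup}$ lost to switching has exact order $\min\{1,n\varepsilon^2\}$.

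## 1. Introduction

Consensus-based secondary control lets the distributed generators (DGs) of a DC microgrid share current and restore the bus voltage without a central unit. A CPL complicates the design because its incremental resistance is negative. For a single bus and a fixed graph, Liu et al. (2018) obtained stability, for a sufficiently large consensus gain, whenever

$$P<P_{\sup}=\frac{v_{ref}^2\left(\sum_i k_i\right)^2}{\sum_i k_i^2(r_i+c_i)}. \tag{1}$$

Here $k_i$, $r_i$ and $c_i$ are the sharing ratios, line resistances and droop gains. The graph does not appear in (1), and their simulation survives link failures that leave a spanning tree. It is natural to expect (1), or a fixed fraction of it, to extend to switching graphs.

Related analyses treat meshed grids with linear loads (Tucci et al., 2018), power consensus (De Persis et al., 2018), and loads whose resistive part dominates the constant power part (Nahata & Ferrari-Trecate, 2020). Their stability theorems concern fixed graphs. Undirected consensus alone cannot be destabilized by switching (Olfati-Saber & Murray, 2004; Hendrickx & Tsitsiklis, 2013), although switching among stable systems can be unstable in general (Liberzon, 2003). We know of no earlier determination of the load that the controller of Liu et al. can carry under switching.

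Our method uses products of orthogonal projections. Kirchheim, Kopecká & Müller (2009) studied how far such a product can move a vector while barely reducing its norm. Turning a vector by projecting it along a fan of lines is a classical device, which underlies the divergent products of Kopecká & Paszkiewicz (2017). In those works the subspaces can be chosen freely. Here they must be kernels of graph Laplacians, in a metric fixed by an almost uniform circuit.

For equal voltage-recovery weights and unrestricted switching among connected weighted graphs, the contributions are as follows.

- Instability is deduced from a single consensus trajectory with large displacement and small dissipation (Theorem 3).
- A round-robin schedule caps the load of an almost uniform microgrid independently of $n$ (Theorem 4). A stability condition (Theorem 1) shows that heterogeneity of order $n^{-1/2}$ is the exact scale at which (1) is lost.
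- A recursive schedule destabilizes almost uniform microgrids at stretched-exponentially small loads (Theorem 5). This is the main result. Theorem 2 limits how much further it can go.

Section 2 states the model and Section 3 contains the analysis. Section 4 gives a numerical example and Section 5 concludes. Two lemmas are proved in the Appendix.

## 2. Distributed control framework

### 2.1. Basic model and assumptions

We use the model of Liu et al. (2018): ideal converters, resistive lines and one CPL of power $P>0$. The DG voltages $u_i$, currents $i_i$ and bus voltage $u_L$ satisfy

$$u_i=r_ii_i+u_L=v_{ref}-c_ii_i+\delta_i,\qquad u_L\sum_i i_i=P,$$

$$\dot\delta_i=\frac{b_1}{k_i}\sum_j a_{ij}(t)\Big(\frac{i_j}{k_j}-\frac{i_i}{k_i}\Big)+b_2g_i(v_{ref}-u_L), \tag{2}$$

with $b_1,b_2>0$. Except in one remark, $g_i=1$ for all $i$. The equilibrium has $u_L=v_{ref}$ and currents proportional to $k_i$, whatever the graph.

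Define

$$m_i=k_i^2(r_i+c_i),\quad M=\mathrm{diag}\{m_i\},\quad \kappa=\sum k_i,\quad Y=\sum\frac{k_i^2}{m_i},$$

$$y=\frac{P}{v_{ref}^2},\quad y_s=\frac{\kappa^2}{\sum m_i},\quad \lambda=\frac{y}{y_s}=\frac{P}{P_{\sup}},\quad \sigma=\frac{Y}{y_s}-1 .$$

Throughout, $0<\lambda<1$. By the Cauchy–Schwarz inequality $\sigma\ge0$, with equality exactly when $h=M^{-1}k$ is a constant vector. We write $\mathrm{osc}(x)=\max_i x_i-\min_i x_i$.

### 2.2. Switching graphs

Absorb $b_1$ into the weights $a_{ij}=a_{ji}\ge0$, and let $L(t)$ be the Laplacian. A signal $L(t)$ is *admissible* if it is piecewise constant and takes finitely many values, each the Laplacian of a connected graph.

**Definition 1.** A load is *safe* if, for every admissible signal, all solutions of the linearization of (2) tend to zero. It is *destabilizable* if some periodic admissible signal has a Floquet multiplier of modulus greater than one. The *switching limit* $P_{sw}$ is the supremum of the $P_0\le P_{\sup}$ such that all loads in $(0,P_0)$ are safe.

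At a destabilizable load the equilibrium of the nonlinear system is also unstable, by linearization of the period map. Rescaling time and weights shows that $P_{sw}$ does not depend on $b_1$ or $b_2$.

**Definition 2.** For $0<\varepsilon\le1/2$, a microgrid is *$\varepsilon$-uniform* if $|k_i-1|\le\varepsilon$ and $|m_i-1|\le\varepsilon$ for all $i$, in per-unit values. Let $\Lambda(n,\varepsilon)$ be the infimum of $P_{sw}/P_{\sup}$ over such microgrids with $n$ DGs.

## 3. Stability analysis

### 3.1. Small-signal model

With $x_i=\Delta i_i/k_i$ and $v=\Delta u_L$, the linearization of (2) is

$$M\dot x=-L(t)x-(\dot v+b_2v)k,\qquad k^Tx=-yv. \tag{3}$$

**Lemma 1.** For every fixed connected graph, (3) is exponentially stable.

**Proof.** Let $(x,v)\neq0$ be an eigenvector with eigenvalue $s$, where $\mathrm{Re}\,s\ge0$. If $s=0$, multiplication by $1_n^T$ gives $v=0$. Then $Lx=0$ and $k^Tx=0$, so $x=0$.

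If $s\ne0$, then $sM+L$ is invertible, so $v\neq0$. Take an $M$-orthonormal basis with $L\varphi_i=\mu_iM\varphi_i$ and $\mu_i\ge0$. Then

$$y=\sum_i(k^T\varphi_i)^2\,\frac{s+b_2}{s+\mu_i}.$$

Every term has nonnegative real part, and the term with $\mu_i=0$ has real part at least $y_s>y$. This is a contradiction. ∎

Next put $Q=M-kk^T/y$, so that (3) reads

$$Q\dot x=-Lx+\frac{b_2}{y}(k^Tx)k. \tag{4}$$

The form $Q$ is positive definite on $k^\perp$, and $1_n^TQ1_n=-\kappa^2(1-\lambda)/y<0$. Hence $\langle\xi,\zeta\rangle=\xi^TQ\zeta$ is an inner product on $E=\{\xi:1_n^TQ\xi=0\}$. We identify $E$ with $\mathbb R^n$ modulo constants. If $\xi\in E$ is represented by $x$ with $1_n^TMx=0$, then $\xi=x-\frac{k^Tx}{\kappa(1-\lambda)}1_n$. Therefore

$$\|\xi\|^2=x^TMx+\frac{(k^Tx)^2}{y_s(1-\lambda)},\qquad k^T\xi=-\frac{\lambda}{1-\lambda}k^Tx. \tag{5}$$

Each Laplacian defines a self-adjoint positive semidefinite operator $\mathcal L$ on $E$ by $\langle\mathcal L\xi,\zeta\rangle=\xi^TL\zeta$.

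**Lemma 2.** Let $\sigma>0$, and write $k^T\xi=\eta\langle w,\xi\rangle$ on $E$ with $\|w\|=1$ and $\eta>0$. In the coordinates $x=\xi-(\eta\tau/\kappa)1_n$, system (3) becomes

$$\dot\xi=-\mathcal L\xi+\alpha\beta\nu w,\qquad \dot\tau=\beta\nu,\qquad \nu=\langle w,\xi\rangle-\tau, \tag{6}$$

where

$$\beta=\frac{b_2}{1-\lambda},\qquad \alpha=\frac{\lambda\sigma}{1+\sigma-\lambda}\in(0,\lambda).$$

The form $W=\|\xi\|^2-\alpha\tau^2$ satisfies

$$\dot W=-2\xi^TL\xi+2\alpha\beta\nu^2. \tag{7}$$

**Proof.** By the Sherman–Morrison formula,

$$\eta^2=k^TQ^{-1}k-\frac{\kappa^2}{1_n^TQ1_n}=\frac{y}{1-\lambda}-\frac{y}{1-y/Y}=\frac{\alpha y}{1-\lambda}.$$

Also $k^Tx=\eta\nu$. Testing (4) against $E$ and against $1_n$ gives (6), and (7) follows by differentiation. ∎

### 3.2. Stability conditions under switching

Define $G(x)=\sum_{i<j}m_im_j|x_i-x_j|$. Weighted sums of sorted states are a familiar tool for consensus; see Hendrickx & Tsitsiklis (2013).

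**Theorem 1.** A load $P<P_{\sup}$ is safe if

$$y<Y-\frac{G(h)\,\mathrm{osc}(h)}{\min_i m_i}. \tag{8}$$

In particular, $\Lambda(n,\varepsilon)\ge1-500n\varepsilon^2$.

**Proof.** Put $\Phi=\sum_{i<j}a_{ij}|x_i-x_j|$, so that $|h^TLx|\le\mathrm{osc}(h)\Phi$. Multiplying (3) by $h^T$ gives

$$(Y-y)\dot v=-h^TLx-Yb_2v,\qquad (Y-y)(\dot v+b_2v)=-h^TLx-yb_2v. \tag{9}$$

Almost everywhere, $\frac{d}{dt}G(x)=\sum_i s_im_i\dot x_i$ with $s_i=\sum_jm_j\,\mathrm{sgn}(x_i-x_j)$. If $x_i>x_j$, then $s_i-s_j\ge m_i+m_j$. Hence

$$\frac{d}{dt}G(x)\le-2\Phi\min_i m_i+G(h)|\dot v+b_2v|.$$

By (9), the function $V=G(x)+G(h)|v|$ satisfies

$$\dot V\le-2\Big(\min_i m_i-\frac{G(h)\,\mathrm{osc}(h)}{Y-y}\Big)\Phi-b_2G(h)|v|.$$

For finitely many connected graphs, $\Phi$ is at least a positive multiple of $G(x)$. Thus (8) gives $V\to0$. If $G(h)=0$, then $v\to0$ directly from (9). In either case $G(x)\to0$ and $k^Tx\to0$, so $x\to0$.

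An $\varepsilon$-uniform microgrid has $\mathrm{osc}(h)\le6\varepsilon$, $G(h)\le\frac98n^2\mathrm{osc}(h)$, $m_i\ge\frac12$ and $Y\ge y_s\ge n/6$. These bounds give the last claim. ∎

**Lemma 3.** Consider a $\frac12$-uniform microgrid with $\lambda\le\frac12$, and put $B=(40n^{3/2})^n$. If $\dot\xi=-\mathcal L(t)\xi+f(t)$ on a bounded interval, then the trajectory on that interval has diameter at most

$$B\left[\Big(\int\xi^TL\xi\,dt\Big)^{1/2}+\int\|f\|\,dt\right].$$

(See the Appendix for the proof.)

**Theorem 2.** In a $\frac12$-uniform microgrid, every load with $\lambda\le\frac1{200}(1600n^3)^{-n}$ is safe.

**Proof.** Theorem 1 covers $\sigma=0$. Otherwise use (6), with time scaled so that $\beta=1$. By hypothesis, $\alpha\le1/(200B^2)$.

On $[i,i+1]$, let $V_i$ be the maximum of $|\nu|$ and let $\omega_i$ be the oscillation of $\langle w,\xi\rangle$. Since $\dot\nu=-\nu+\frac{d}{dt}\langle w,\xi\rangle$, integration by parts gives

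$$|\nu(t)|\le e^{-(t-i)}|\nu(i)|+\omega_i\qquad(i\le t\le i+1).$$

Fix an integer $I\ge1$, put $D=\int_0^I\xi^TL\xi\,dt$, and take $\ell^2$ norms over $0\le i<I$. The last inequality and Lemma 3 give

$$\|V\|_2\le2|\nu(0)|+3\|\omega\|_2,\qquad \|\omega\|_2\le B\big(\sqrt D+\alpha\|V\|_2\big).$$

Thus $\|V\|_2\le4|\nu(0)|+6B\sqrt D$. Also $W\ge-2\alpha\nu^2$, because $\tau^2\le2\|\xi\|^2+2\nu^2$. Integration of (7) now yields

$$2D\le W(0)+4\alpha\|V\|_2^2\le W(0)+128\alpha\nu(0)^2+1.44D.$$

So $D$ and $\|V\|_2$ are bounded independently of $I$. Since there are finitely many graphs, all connected, the state and its derivative are square integrable. Hence the state tends to zero. ∎

### 3.3. Instability conditions under switching

Let $\mathcal T$ be the closed semigroup of operators on $E$ generated by all $e^{-t\mathcal L}$ with $t\ge0$. Disconnected graphs are allowed in this definition. The semigroup is closed under adjoints and contains the orthogonal projection onto each $\ker\mathcal L$.

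**Theorem 3.** Let $\sigma>0$. The load is destabilizable if some $T\in\mathcal T$ and $\xi\in E$ satisfy

$$\frac{\alpha}{1-\alpha}\langle w,T\xi-\xi\rangle^2>\|\xi\|^2-\|T\xi\|^2. \tag{10}$$

**Proof.** Let $\mathcal M$ be the closure of the set of monodromy matrices of (6) under periodic admissible signals. It is a semigroup. By continuity of the spectral radius, it suffices to find an element of $\mathcal M$ with an eigenvalue greater than one.

Adding a spanning tree with weights tending to zero shows that $\mathcal M$ contains the flow of (6) for any Laplacian. Running $\mu L$ for time $t/\mu$, with $\mu\to\infty$, gives $e^{-t\mathcal L}\oplus1$. So $\mathcal M$ contains $T\oplus1$ and $T^*\oplus1$.

For $L=0$, the state moves along $(\alpha w,1)$ and $\dot\nu=-(1-\alpha)\beta\nu$. Hence $\mathcal M$ contains the projection $\Pi$ along this vector onto $H=\{\nu=0\}$. In the bilinear form of $W$, the product of $(\alpha w,1)$ with a state $z$ is $\alpha\nu(z)$, and $W(\alpha w,1)=-\alpha(1-\alpha)$. Thus $\Pi$ is $W$-orthogonal and

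$$W(\Pi z)=W(z)+\frac{\alpha}{1-\alpha}\nu(z)^2. \tag{11}$$

The form $W$ is positive definite on $H$. On this Euclidean space, $J=\Pi(T\oplus1)|_H$ has adjoint $J^*=\Pi(T^*\oplus1)|_H$. For $z=(\xi,\langle w,\xi\rangle)\in H$, (10) and (11) give $W(Jz)>W(z)$. So $J^*J$ has an eigenvalue greater than one, and so does $\Pi(T^*\oplus1)\Pi(T\oplus1)\in\mathcal M$. ∎

**Remark:** The trajectory in (10) need not be periodic. The unstable signal runs its schedule, pauses, runs it backwards and pauses again. During the pauses, voltage recovery draws energy from the CPL.

The examples are the following *ring microgrids*. Take $\ell$ disjoint groups, called rings, of $N\ge3$ DGs each, where $\ell N\le n$. Label each ring by $i\in\mathbb Z_N$, put $\theta_i=2\pi i/N$, and set

$$k_i=1+\varepsilon\cos\theta_i,\qquad r_i+c_i=k_i^{-2}. \tag{12}$$

The remaining DGs have $k_i=r_i+c_i=1$. This microgrid is $\varepsilon$-uniform, with $M=I$, $y_s=n$ and $\sigma=\varepsilon^2\ell N/(2n)$.

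Let $X$ consist of the vectors that equal $\sqrt{2/N}\,(p_j\cos\theta_i+q_j\sin\theta_i)$ on ring $j$ and vanish outside the rings. Write $z_j=(p_j,q_j)$ and $z=(z_1,\dots,z_\ell)$. By (5), $w$ is parallel to $k-1_n\in X$, and on $X$

$$\|z\|^2=\sum_j|z_j|^2+\gamma_0\Big(\sum_jp_j\Big)^2,\qquad \langle w,z\rangle^2=\Big(\gamma_0+\frac1\ell\Big)\Big(\sum_jp_j\Big)^2, \tag{13}$$

where $\gamma_0=\sigma/(\ell(1-\lambda))$.

The *$t$-th matching* of a ring links $i$ with $t-i$, with unit weight. These are the usual round-robin pairings. The map $i\mapsto t-i$ reflects $z_j$ in the line at angle $\pi t/N$, which we call the *$t$-th spoke*. The Laplacian of the matching acts on $z_j$ as the identity minus this reflection.

On $1_n^\perp$, the Gram matrix in (5) is the identity plus a multiple of $(k-1_n)(k-1_n)^T$, so it preserves $X$. Hence $\mathcal L$ preserves $X$ for any choice of matchings on some of the rings. Consequently, $\mathcal T$ realizes on $X$ the orthogonal projection onto every product $U_1\times\dots\times U_\ell$ whose factors are spokes or $\mathbb R^2$.

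Put $F_\gamma(p,q)=(1+\gamma)p^2+q^2$. The angle $\vartheta$ between adjacent spokes, measured in $F_\gamma$, satisfies

$$\frac{\pi}{N\sqrt{1+\gamma}}\le\vartheta\le\frac{\pi\sqrt{1+\gamma}}{N}. \tag{14}$$

**Theorem 4.** Let $n\ge12$ and $0<\varepsilon\le\frac12$. In the ring microgrid with $\ell=1$ and $N=n$, the load

$$P=\frac{P_{\sup}}{1+n\varepsilon^2/10}<\frac{10v_{ref}^2}{\varepsilon^2}$$

is destabilizable.

**Proof.** The vector $w$ lies on the $p$-axis. Project it successively onto spokes $1,\dots,n$. The result is $-\rho w$, where $\rho=\prod\cos\vartheta_t>0$ and $\sum\vartheta_t=\pi$. By (14),

$$1-\rho\le\frac12\sum\vartheta_t^2\le\frac{\pi^2\sqrt{1+\gamma_0}}{2n}.$$

Condition (10) reduces to $2\alpha>1-\rho$. At the stated load, $\gamma_0=\varepsilon^2/2+5/n\le13/24$ and $\alpha=5/(n(1+\gamma_0))$. The condition holds because $\pi^2(37/24)^{3/2}<20$. ∎

### 3.4. Instability at stretched-exponentially small loads

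One ring dissipates a fraction of order $1/N$ of its energy in a half turn. We now use a second ring, of much smaller amplitude, to store the energy that each projection would dissipate and return it later. A third ring does the same for the second, and so on.

**Definition 3.** The *system* $(j,\gamma)$ is $(\mathbb R^2)^j$ with the inner product $\langle\cdot,\cdot\rangle_{j,\gamma}$ of the energy

$$\sum_{i\le j}|z_i|^2+\gamma\Big(\sum_{i\le j}p_i\Big)^2.$$

A *move* from $z$ is specified by any spoke $U_1$ and by subspaces $U_i\ni z_i$ for $2\le i\le j$. Each $U_i$ is either $\mathbb R^2$ (ring $i$ is *free*) or a spoke (ring $i$ is *locked*). The move takes $z$ any fraction in $[0,1]$ of the way to its orthogonal projection onto $U_1\times\dots\times U_j$.

**Lemma 4.** Every move in the system $(\ell,\gamma_0)$ has the form $z\mapsto Tz$ with $T\in\mathcal T$.

**Proof.** Let $\Pi'$ be the projection onto $U'=\mathbb R^2\times U_2\times\dots\times U_\ell$, which contains $z$. Let $a$ be the unit normal in $X$ of the hyperplane $\{z_1\in U_1\}$. The matching of ring 1 alone generates the maps $I-\theta aa^*$ for $0\le\theta<1$.

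On $U'$, the product $\Pi'(I-\theta aa^*)$ equals $I-\theta a'a'^*$, where $a'=\Pi'a$ is a nonzero normal of $U_1\times\dots\times U_\ell$ within $U'$. This gives all small fractions. Powers and limits give the rest. ∎

For $U$ a spoke or $\mathbb R^2$, let $e_U$ be the standard orthogonal projection of $(1,0)$ onto $U$, and put

$$\gamma_U=\frac{\gamma}{1+\gamma|e_U|^2}.$$

**Lemma 5.** Let $j\ge2$ and $z_j\in U$. Suppose a sequence of moves of $(z_1,\dots,z_{j-1})$ in the system $(j-1,\gamma_U)$ changes $p_1+\dots+p_{j-1}$ by $\mu$. Then it extends to a sequence of moves in $(j,\gamma)$ that loses the same energy and changes $z_j$ by $-\gamma_U\mu e_U$.

**Proof.** It suffices to treat one move, with displacement $d'$. Put $d=(d',-\gamma_U\mu e_U)$. The sum of the $p$-coordinates of $d$ is $\mu(1-\gamma_U|e_U|^2)=\gamma_U\mu/\gamma$.

For $\zeta=(\zeta',\zeta_j)$ with $\zeta_j\in U$, the number $e_U\cdot\zeta_j$ is the $p$-coordinate of $\zeta_j$. The terms containing $\zeta_j$ therefore cancel, leaving

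$$\langle d,\zeta\rangle_{j,\gamma}=\langle d',\zeta'\rangle_{j-1,\gamma_U}.$$

So a full projection extends to the full projection with $U_j=U$, and fractions extend by linearity. Taking $\zeta=2z+d$ shows that the energy changes agree. ∎

From now on $N$ is a multiple of 4 and $N\ge328$. A spoke is *steep* if its angle lies in $[\pi/4,3\pi/4]$. Define

$$\Omega(R)=\{(p,q):|p|\le R/4,\ R/2\le q\le2R\}.$$

**Lemma 6.** There is an absolute constant $A\ge1$ with the following property. Let $0<\gamma\le1$ and $z,z^*\in\Omega(R)$, and suppose that $\Delta=F_\gamma(z)-F_\gamma(z^*)$ lies in $[0,41R^2/N]$. Then there are points $\zeta_0=z,\zeta_1,\dots,\zeta_{N+2}=z^*$ such that:

1) of any two consecutive points, one is the $F_\gamma$-orthogonal projection of the other onto a steep spoke, and their $F_\gamma$-distance is at most $AR/N$;

2) $\big|F_\gamma(\zeta_i)-F_\gamma(z)+\frac{i}{N+2}\Delta\big|\le(AR/N)^2$ for all $i$.

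(See the Appendix for the proof.)

Assume now that

$$\ell\gamma_0\le1,\qquad N\gamma_0^2\ge864A^2. \tag{15}$$

Define radii, rest points and losses by

$$R_\ell=1,\quad R_{j-1}=\frac{12A}{N\gamma_0}R_j,\quad o_j=(0,R_j),\quad \Delta_1=\frac{41R_1^2}{N},\quad \Delta_j=(2N+4)\Delta_{j-1}.$$

From one level to the next, $\Delta_j/R_j^2$ is multiplied by at most $432A^2/(N\gamma_0^2)\le\frac12$. Thus

$$\frac{\Delta_j}{R_j^2}\le\frac{41}{N}\,2^{1-j}\le\frac18. \tag{16}$$

Call $\gamma$ *allowed at level $j$* if $0\le1/\gamma-1/\gamma_0\le\ell-j$. Such a $\gamma$ lies in $[\gamma_0/2,1]$. Since $1/\gamma_U=1/\gamma+|e_U|^2$, every $\gamma_U$ is then allowed at level $j-1$.

**Lemma 7.** Let $1\le j\le\ell$ and let $\gamma$ be allowed at level $j$. Let $z,z^*\in\Omega(R_j)$ satisfy $F_\gamma(z^*)=F_\gamma(z)-\Delta_j$. Then a finite sequence of moves in $(j,\gamma)$ takes $(o_1,\dots,o_{j-1},z)$ to $(o_1,\dots,o_{j-1},z^*)$.

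We call such a sequence a *stroke of ring $j$*. It loses exactly $\Delta_j$.

**Proof.** We use induction on $j$, in three steps.

*Step 1: the case $j=1$.* Write $z^*=(p^*,q^*)$. By symmetry, assume that $p^*$ is at least the $p$-coordinate of $z$. Project successively onto the steep spokes to the right of $z$, ending at angle $\pi/4$. There are at most $N/2$ projections. By (14), and since $F_\gamma(z)\le\frac{33}8R_1^2$, the total loss is at most $\pi^2F_\gamma(z)/N\le\Delta_1$.

At the end $p=q$, so $3p^2\ge(1-\pi^2/N)R_1^2/4$ and $p\ge R_1/4$. We can therefore stop the polygonal path at a point with $p=p^*$. There $q>0$ and $F_\gamma\ge F_\gamma(z^*)$, so $q\ge q^*$. A partial move towards the horizontal spoke reaches $z^*$.

*Step 2: two strokes of ring $j-1$ perform or undo a projection of ring $j$.* Let $j\ge2$. Let ring $j$ be at a point $\zeta$ within $F_\gamma$-distance $AR_j/N$ of a steep spoke $U$ with angle $\phi$. Put $\gamma_f=\gamma/(1+\gamma)$, and choose $a$ so that $\zeta-\gamma_fa(1,0)\in U$. Since $\sin\phi\ge1/\sqrt2$ and $\gamma_f\ge\gamma_0/2$,

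$$|a|\le\frac{2\sqrt2\,AR_j}{N\gamma_0}\le\frac{R_{j-1}}4. \tag{17}$$

Apply two strokes of ring $j-1$, extended by Lemma 5. Step 3 checks that they are available. The first takes $p_{j-1}$ from $0$ to $a$ with ring $j$ free, which puts ring $j$ on $U$. The second takes $p_{j-1}$ back to $0$ with ring $j$ locked on $U$. Ring $j$ is displaced in total by

$$-\gamma_fa(1,0)+\gamma_Ua\cos\phi\,(\cos\phi,\sin\phi).$$

The $F_\gamma$-product of this vector with $(\cos\phi,\sin\phi)$ is

$$a\cos\phi\,\big[-\gamma+\gamma_U(1+\gamma\cos^2\phi)\big]=0.$$

So ring $j$ ends at the $F_\gamma$-projection of $\zeta$ onto $U$.

Conversely, start at this projection. A locked stroke from $0$ to $a$, followed by a free stroke from $a$ to $0$, produces the opposite displacement and takes ring $j$ to $\zeta$.

*Step 3: energy balance.* By (16), Lemma 6 applies to $z$ and $z^*$. We take ring $j$ through $\zeta_0,\dots,\zeta_{N+2}$ using Step 2. Write $R'=R_{j-1}$. We claim that when ring $j$ is at $\zeta_i$, all rings below $j-1$ are at rest and ring $j-1$ is at $(0,q)$ with $q>0$ and

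$$q^2=R'^2+F_\gamma(z)-F_\gamma(\zeta_i)-2i\Delta_{j-1}. \tag{18}$$

This holds for $i=0$. Suppose it holds for some $i<N+2$. Since $2\Delta_{j-1}=\Delta_j/(N+2)$, Lemma 6 gives

$$|q^2-R'^2|\le(AR_j/N)^2\le R'^2/8.$$

The next two strokes have parameters $\gamma'$ and $\gamma''$ allowed at level $j-1$. They must end at $(a,\tilde q)$ and $(0,\hat q)$, where

$$\tilde q^2=q^2-(1+\gamma')a^2-\Delta_{j-1},\qquad \hat q^2=\tilde q^2+(1+\gamma'')a^2-\Delta_{j-1}.$$

By (16) and (17), both numbers lie in $[R'^2/2,\,5R'^2/4]$. All endpoints are thus in $\Omega(R')$, and the induction hypothesis supplies both strokes. By Lemma 5 they lose $2\Delta_{j-1}$ in the system $(j,\gamma)$. This proves (18) for $i+1$.

At $i=N+2$, (18) gives $q^2=R'^2+\Delta_j-(2N+4)\Delta_{j-1}=R'^2$. So ring $j-1$ is back at rest. ∎

**Theorem 5.** There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le\frac12$ and suppose that $\ell=\lfloor c_0(n\varepsilon^4)^{1/3}\rfloor\ge1$. In the ring microgrid with $\ell$ rings of size $N=4\lfloor n/(4\ell)\rfloor$, every load with

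$$2^{-\ell}P_{\sup}\le P\le\tfrac12P_{\sup}$$

is destabilizable, for all gains $b_1,b_2>0$.

**Proof.** Take $c_0^{-3}=27648A^2$. Then $n/\ell\ge c_0^{-3}$, so $N\ge n/(2\ell)\ge328$ and $\varepsilon^2/4\le\sigma\le\varepsilon^2/2$. For $\lambda\le\frac12$, this gives

$$\frac{\varepsilon^2}{4}\le\ell\gamma_0\le1,\qquad N\gamma_0^2\ge\frac{n\varepsilon^4}{32\ell^3}\ge864A^2,\qquad \alpha\ge\frac{\lambda\varepsilon^2}{5}.$$

Thus (15) holds. Apply Lemma 7 with $j=\ell$, $\gamma=\gamma_0$, $z=(0,1)$ and $z^*=(\frac14,q^*)$, where

$$q^{*2}=1-\frac{1+\gamma_0}{16}-\Delta_\ell\in\Big[\frac34,1\Big].$$

By Lemma 4, (13) and (16), there are $T\in\mathcal T$ and $\xi\in X$ such that

$$\|\xi\|^2-\|T\xi\|^2\le\frac{82}{N}2^{-\ell},\qquad \langle w,T\xi-\xi\rangle^2\ge\frac1{16\ell}.$$

Condition (10) follows if $\alpha N/\ell>1312\cdot2^{-\ell}$. For $\lambda\ge2^{-\ell}$,

$$\frac{\alpha N}{\ell}\ge\frac{\lambda n\varepsilon^2}{10\ell^2}\ge\frac{\lambda}{10c_0^3}>1312\cdot2^{-\ell}.$$

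Theorem 3 completes the proof. ∎

Theorems 1, 2, 4 and 5 combine as follows.

**Corollary 1.** For $n\ge12$ and $0<\varepsilon\le\frac12$,

$$\max\Big\{1-500n\varepsilon^2,\ \frac{(1600n^3)^{-n}}{200}\Big\}\le\Lambda(n,\varepsilon)\le\min\Big\{\frac1{1+n\varepsilon^2/10},\ 2^{\,1-c_0(n\varepsilon^4)^{1/3}}\Big\}.$$

In particular, $1-\Lambda(n,\varepsilon)=\Theta(\min\{1,n\varepsilon^2\})$. For fixed $\varepsilon$, no inverse-polynomial fraction of $P_{\sup}$ is safe for all $\varepsilon$-uniform microgrids.

**Remark:** The instability needs the negative impedance. For a resistive load, (4) holds with $y<0$, and $x^TQx$ is a common Lyapunov function.

**Remark:** Equal voltage-recovery weights also matter. Let $\sigma>0$, fix $0<y_0<y_s$, and take

$$g_i=1-\frac{y_0k_i(r_i+c_i)}{\kappa}.$$

The last vector $k$ in (4) is replaced by $k-(y_0/\kappa)M1_n$. In (6), this multiplies $\beta$ by $1-y_0/y_s$ and $\alpha\beta$ by $1-y_0/y$. For $y<y_0$ the new $\alpha$ is negative, so $W$ is a common Lyapunov function by (7), and the load is safe. These weights use the exact line resistances. They are nonnegative when $y_0\le\kappa/\max_i k_i(r_i+c_i)$.

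## 4. Numerical example

Take one ring with $v_{ref}=200$ V, $\varepsilon=0.1$ and $r_i+c_i=10/k_i^2\ \Omega$. Multiplying the resistances in (12) by 10 divides every power threshold by 10, so $P_{\sup}=4n$ kW.

In per-unit values $\mathrm{osc}(h)\le2\varepsilon$, and the Cauchy–Schwarz inequality gives $G(h)\le\varepsilon n^2/2$. Theorem 1 therefore certifies all loads with $\lambda<1-n\varepsilon^2$. The table evaluates these formulas; it does not report simulations.

| $n$ | Stable on every fixed graph below | Safe by Theorem 1 below | Destabilizable by Theorem 4 at |
|---|---|---|---|
| 20 | 80 kW | 64 kW | about 78.4 kW |
| 250 | 1 MW | – | 0.8 MW |
| 1000 | 4 MW | – | 2 MW |
| 9000 | 36 MW | – | 3.6 MW |

The last column stays below 4 MW for every $n$. The constant in Theorem 5 has not been optimized, and that theorem improves on Theorem 4 only for far larger $n$.

## 5. Conclusions

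With equal voltage-recovery weights, the bound (1) ensures stability on every fixed connected graph but does not extend to switching graphs. In the worst case, a constant fraction of it is lost once the heterogeneity reaches order $n^{-1/2}$, and this order is exact. At fixed heterogeneity, $\log(1/\Lambda)$ grows at least like $n^{1/3}$ and at most like $n\log n$. We have not closed this gap.

These are worst-case results. The examples use slightly unequal sharing ratios, fast switching and widely different link weights. They limit what can be proved from connectivity alone and do not predict the effect of random link failures. Equal sharing and dwell-time constraints are left for further study.

## Appendix. Proofs of Lemmas 3 and 6

**Proof of Lemma 3.** From (5), with $\frac12\le m_i\le\frac32$ and $\lambda\le\frac12$,

$$\tfrac12\,\mathrm{osc}(\xi)\le\|\xi\|\le3\sqrt n\,\mathrm{osc}(\xi).$$

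Let $\delta$ be the bracket in the lemma, let $\xi_0$ be the initial state, and put $\Gamma=40n^{3/2}$. If $\delta=0$, the trajectory is constant.

Otherwise, the sorted entries of $\xi_0$ have $n-1$ gaps. One of the $n$ intervals $(\delta\Gamma^i,\delta\Gamma^{i+1}]$, $0\le i<n$, contains no gap length. Call it $(\rho,\Gamma\rho]$. Split the nodes into clusters at the gaps exceeding $\Gamma\rho$. Let $\zeta$ be obtained from $\xi_0$ by replacing each entry with the minimum of its cluster. Then $\|\xi_0-\zeta\|\le3n^{3/2}\rho$.

As long as $\|\xi-\xi_0\|\le\Gamma\rho/4$, entries in different clusters differ by at least $\Gamma\rho/2\ge\rho$. Let $\Psi$ be the sum of $a_{ij}|\xi_i-\xi_j|$ over links between clusters. During this time $\int\Psi\,dt\le\delta^2/\rho\le\rho$. Links within a cluster contribute nonpositively to the derivative of $\|\xi-\zeta\|^2$, so

$$\frac12\frac{d}{dt}\|\xi-\zeta\|^2\le(2\Psi+\|f\|)\,\|\xi-\zeta\|.$$

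Hence $\|\xi-\zeta\|\le3n^{3/2}\rho+3\rho$, and $\|\xi-\xi_0\|\le9n^{3/2}\rho<\Gamma\rho/4$. By continuity, this holds on the whole interval. The diameter is at most $\Gamma\rho/2\le\Gamma^n\delta$. ∎

**Proof of Lemma 6.** Scale to $R=1$, and measure lengths and angles in $F_\gamma$. All implied constants are absolute.

The upper halves of the steep spokes are $N/2+1$ rays whose sector contains $\Omega(1)$. Each of $z$ and $z^*$ lies between two adjacent rays. Choose one ray from each pair so that their indices differ by a number with the parity of $N/2$. The chosen rays are then joined by a walk of exactly $N/2$ steps between adjacent rays, going back and forth if necessary.

Let $\zeta_1$ and $\zeta_{N+1}$ be the projections of $z$ and $z^*$ onto the chosen rays. By (14), these projections move the points by $O(1/N)$ and change their squared norms by $O(N^{-2})$.

Place $\zeta_1,\zeta_3,\dots,\zeta_{N+1}$ on the successive rays of the walk, with squared norms in arithmetic progression. The norms are bounded above and below by positive constants. Since $\Delta=O(1/N)$, consecutive norms $\rho$ and $\rho'$ differ by $O(N^{-2})$.

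For $1\le i\le N/2$, let $\zeta_{2i}$ be the intersection of the perpendiculars to the rays at $\zeta_{2i-1}$ and $\zeta_{2i+1}$. If these rays form the angle $\vartheta$, the distances from $\zeta_{2i}$ to the two points are

$$\frac{|\rho'-\rho\cos\vartheta|}{\sin\vartheta}\quad\text{and}\quad\frac{|\rho-\rho'\cos\vartheta|}{\sin\vartheta}.$$

Both are $O(1/N)$ by (14), which proves 1). The arithmetic progression, Pythagoras' theorem and $\Delta/N=O(N^{-2})$ give 2). ∎
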